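# A Direct Convergence Proof for an Inertial Forward-Backward Method in Uniformly Convex and $q$-Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong convergence theorem of Zhao and Chang for an inertial viscosity forward-backward method in uniformly convex, $q$-uniformly smooth Banach spaces. The limit is found as a weighted asymptotic center of the iterates, so neither Reich's approximating curve nor a Maingé-type subsequence lemma is needed. As printed, the theorem is false at the largest permitted step size, and we give a counterexample on the real line. We prove it under one added condition on the parameters, which holds automatically when the step sizes stay away from that endpoint. Every contraction constant below $1$ is allowed.

**Mathematics Subject Classification:** 47H06, 47H09, 47J25

**Keywords:** Accretive operator; forward-backward algorithm; inertial method; asymptotic center; sunny nonexpansive retraction

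## 1. Introduction

Given a real Banach space $X$ and operators $A:X\to X$ and $B:X\to 2^X$, the zero point problem asks for a point $x^*\in X$ with
$$0\in Ax^*+Bx^*. \tag{1.1}$$
We write $\Gamma$ for its solution set. Two standard cases involve the normal cone $N_D$ of a closed convex set $D$ in a Hilbert space.

**Example 1** For $B=N_D$, problem (1.1) is the variational inequality for $A$ on $D$.

**Example 2** If moreover $A$ is the gradient of a convex function, (1.1) amounts to minimizing that function over $D$.

The forward-backward method [11, 15] iterates the mapping
$$T_r=J_r^B(I-rA),\qquad J_r^B=(I+rB)^{-1}. \tag{1.2}$$
López, Martín-Márquez, Wang and Xu [12] studied it for accretive operators. Halpern-type versions with the inertial term of Alvarez and Attouch [1] appear in [6] for Hilbert spaces and in [5] for Banach spaces. Zhao and Chang [21] used a contraction $f$ in place of the fixed anchor:
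$$\begin{cases} y_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=\alpha_nf(y_n)+\beta_ny_n+\delta_nT_{r_n}y_n,\quad n\ge1.\end{cases} \tag{1.3}$$
Their Theorem 3.1 asserts strong convergence in uniformly convex, $q$-uniformly smooth spaces.

The proof in [21] takes the limit from the viscosity form of Reich's theorem [16] on the curve $z_t=tf(z_t)+(1-t)T_rz_t$. It compares the iterates with this curve through a double limit and concludes with a subsequence lemma of He and Yang [9]. The shortest other route we know, for step sizes away from the endpoint, is to remove the inertia by comparison with a second sequence and apply results of Aoyama and Toyoda [2, Theorem 3.1 and Corollary 4.9]. These also rest on Reich's theorem and the comparison with the curve. In addition they use Maingé's subsequence lemma [13] and Suzuki's reduction [17] to a constant $f$.

Our proof uses none of these steps. We average the one-step estimate for (1.3) with the weights that the recursion itself produces. The resulting inequality, (3.3), shows that the weighted asymptotic center of the iterates lies in $\Gamma$, that the iterates converge to it, and that it is the required solution. The existence of the sunny nonexpansive retraction onto $\Gamma$ comes out as a consequence.

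Asymptotic centers are due to Edelstein [7]. Minimizing an asymptotic distance and perturbing the minimizer is the idea by which Reich [16] and Morales [14] treat the curve $z_t$; see also [10]. Our contribution is to apply this idea directly to weighted averages of the explicit iterates, which we have not seen done elsewhere.

One correction is unavoidable. Theorem 3.1 of [21] lets $r_n$ reach an endpoint $r_*$, and Example 3 below shows that it is then false. Its proof uses $\limsup r_n<r_*$ to obtain formula (3.15) there. Our Theorem 3.1 covers that whole range, and it covers the endpoint under the added condition (v), for instance when $\liminf\beta_n>0$. It also drops the requirements that the contraction constant be less than $1/q$ and that $\sup\theta_n<1$.

## 2. Preliminaries

Throughout, $X$ is uniformly convex, hence reflexive, and $q$-uniformly smooth with $q\in(1,2]$. The generalized duality mapping $j:X\to X^*$ is determined by $\langle x,j(x)\rangle=\|x\|^q$ and $\|j(x)\|=\|x\|^{q-1}$. With $k_q$ the $q$-uniform smoothness coefficient, we have (see [19])
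$$\|a\|^q+q\langle b,j(a)\rangle\le\|a+b\|^q\le\|a\|^q+q\langle b,j(a)\rangle+k_q\|b\|^q. \tag{2.1}$$
Hence $q\langle h,j(a+b)\rangle\le\|a+b+h\|^q-\|a+b\|^q\le q\langle h,j(a)\rangle+k_q\|b+h\|^q$. The supremum over $\|h\|=\|b\|$ gives
$$\|j(a+b)-j(a)\|\le 2^qk_q\|b\|^{q-1}. \tag{2.2}$$
We use uniform convexity in the following standard form [19, Theorem 2]. For $R,\eta>0$ there is $c>0$ such that
$$\|(1-t)a+tb\|^q\le(1-t)\|a\|^q+t\|b\|^q-ct(1-t) \tag{2.3}$$
whenever $t\in[0,1]$, $\|a\|,\|b\|\le R$ and $\|a-b\|\ge\eta$.

We assume that $A$ is *$\alpha$-inverse strongly accretive of order $q$*, with $\alpha>0$:
$$\langle Ax-Ay,j(x-y)\rangle\ge\alpha\|Ax-Ay\|^q\qquad(x,y\in X).$$
We assume that $B$ is *$m$-accretive*: $\langle u-v,j(x-y)\rangle\ge0$ for $u\in Bx$, $v\in By$, and $I+rB$ is onto for all $r>0$. Put
$$r_*=(\alpha q/k_q)^{1/(q-1)},\qquad \sigma(r)=\alpha q-k_qr^{q-1}.$$
Thus $0\le\sigma(r)\le\alpha q$ on $(0,r_*]$, and $\sigma$ vanishes only at $r_*$.

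A retraction $Q$ of $X$ onto $\Gamma$ is *sunny* if $Q(Qu+t(u-Qu))=Qu$ for all $u\in X$ and $t\ge0$. By an elementary criterion [8, Chapter 1, Lemma 13.1], a retraction $Q$ is sunny and nonexpansive if and only if
$$\langle u-Qu,j(Qu-p)\rangle\ge0\qquad(u\in X,\ p\in\Gamma). \tag{2.4}$$
We need this only to name the limit.

The first lemma is a variant of the usual recursion lemma (cf. [20]). An error written $o(\gamma_n)$ is one that, for each $\varepsilon>0$, is eventually at most $\varepsilon\gamma_n$.

**Lemma 2.1** Let $\gamma_n\in[0,1]$ with $\sum\gamma_n=\infty$. Define the weighted averages of a real sequence $\{a_n\}$ by
$$\bar a_1=a_1,\qquad \bar a_{n+1}=(1-\gamma_n)\bar a_n+\gamma_na_n.$$
If $s_{n+1}\le(1-\gamma_n)s_n+\gamma_na_n+o(\gamma_n)+e_n$, where $e_n\ge0$ and $\sum e_n<\infty$, then $s_n\le\bar a_n+o(1)$. In particular, $a_n\to a$ implies $\bar a_n\to a$.

**Proof** Let $\varepsilon>0$ and $d_n=s_n-\bar a_n-\varepsilon$. Choose $N$ so that $d_{n+1}\le(1-\gamma_n)d_n+e_n$ for $n\ge N$ and $\sum_{n\ge N}e_n\le\varepsilon$. Then $d_n\le|d_N|\prod_{k=N}^{n-1}(1-\gamma_k)+\varepsilon$, and the product tends to $0$. For the last claim, apply this to $s_n=\pm\bar a_n$ and the constant sequence $\pm a$. ∎

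Each $\bar a_n$ is a convex combination of $a_1,\dots,a_n$ with coefficients depending only on $\{\gamma_n\}$. So averaging is linear and preserves inequalities.

The second lemma adapts estimates from [4, 12].

**Lemma 2.2** (a) For $0<r\le r_*$, the mapping $T_r$ is nonexpansive, $\operatorname{Fix}(T_r)=\Gamma$, and $\|x-T_sx\|\le2\|x-T_rx\|$ for $0<s\le r$.

(b) For $R,\eta>0$ there is $c>0$ such that
$$\|(1-\delta)x+\delta T_rx-p\|^q\le\|x-p\|^q-c\,\delta\,\bigl(1-\delta+\sigma(r)\bigr)$$
whenever $0<r\le r_*$, $\delta\in[0,1]$, $p\in\Gamma$, $\|x-p\|\le R$ and $\|x-T_rx\|\ge\eta$.

**Proof** (a) For $x,y\in X$ put $a=x-y$, $b=a-r(Ax-Ay)$ and $d=T_rx-T_ry$. By (2.1) and the assumption on $A$,
$$\|b\|^q\le\|a\|^q-r\sigma(r)\|Ax-Ay\|^q\le\|a\|^q-r_*^{1-q}\sigma(r)\|a-b\|^q. \tag{2.5}$$
Accretivity of $B$ gives $\langle b-d,j(d)\rangle\ge0$, so by (2.1)
$$\|d\|\le\|d+t(b-d)\|\qquad(t\ge0). \tag{2.6}$$
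Hence $\|d\|\le\|b\|\le\|a\|$ and $T_r$ is nonexpansive. Taking $A=0$ shows the same for $J_r^B$.

Next, $w=T_rx$ means $(x-w)/r-Ax\in Bw$. This gives $\operatorname{Fix}(T_r)=\Gamma$. It also gives $w=J_s^B\bigl(w+\frac sr(x-w)-sAx\bigr)$, so $\|w-T_sx\|\le(1-\frac sr)\|x-w\|$. The triangle inequality finishes (a).

(b) Take $y=p$. Then $\|a-d\|\ge\eta$, so $\|a-b\|\ge\eta/2$ or $\|b-d\|\ge\eta/2$. In the first case use (2.5). In the second use (2.6) and (2.3) with $t=\frac12$, and recall that $\sigma(r)\le\alpha q$. Either way $\|d\|^q\le\|a\|^q-c'\sigma(r)$, with $c'>0$ independent of $x,p,r$. Now apply (2.3) to $(1-\delta)a+\delta d$. ∎

## 3. Main Results

**Theorem 3.1** Let $X$ be a uniformly convex, $q$-uniformly smooth Banach space, $q\in(1,2]$. Suppose that $A:X\to X$ is $\alpha$-inverse strongly accretive of order $q$, that $B:X\to2^X$ is $m$-accretive, and that $\Gamma=(A+B)^{-1}(0)\ne\emptyset$. Let $f:X\to X$ be a contraction with constant $\xi\in[0,1)$. Starting from $x_0,x_1\in X$, define $\{x_n\}$ by (1.3), where $\theta_n\ge0$ and $\alpha_n,\beta_n,\delta_n\in[0,1]$ have sum $1$. Assume:

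(i) $\sum\theta_n\|x_n-x_{n-1}\|<\infty$;

(ii) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(iii) $0<r_n\le r_*$ and $\liminf r_n>0$;

(iv) $\liminf\delta_n>0$;

(v) $\alpha_n=o(\beta_n+\sigma(r_n))$, which is automatic if $\limsup r_n<r_*$ or $\liminf\beta_n>0$.

Then there is a unique sunny nonexpansive retraction $Q$ of $X$ onto $\Gamma$, and $\{x_n\}$ converges strongly to the unique point $z$ with $z=Qf(z)$.

**Proof** Put $\lambda=1-\xi$. Bars denote the averages of Lemma 2.1 with $\gamma_n=\lambda\alpha_n$. Set
$$s_n(x)=\|y_n-x\|^q,\qquad w_n(x)=\langle f(y_n)-y_n,\,j(y_n-x)\rangle,\qquad \rho_n=\|y_n-T_{r_n}y_n\|^{q-1}.$$
The numbers $e_n=\|y_{n+1}-x_{n+1}\|$ are summable by (i), so it is enough to study $\{y_n\}$.

*Step 1: the averaged inequality.* Let $p\in\Gamma$. Since $T_{r_n}$ is nonexpansive and fixes $p$,
$$\|y_{n+1}-p\|\le(1-\gamma_n)\|y_n-p\|+\alpha_n\|f(p)-p\|+e_n.$$
By Lemma 2.1, $\limsup\|y_n-p\|\le\|f(p)-p\|/\lambda$. So all the sequences of points below are bounded. We write $C$ for constants independent of $n$.

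Let $v_n=(1-\delta_n)y_n+\delta_nT_{r_n}y_n$, so that $x_{n+1}=v_n+\alpha_n(f(y_n)-y_n)$. Expand $\|x_{n+1}-p\|^q$ by (2.1), and use (2.2) to replace $j(v_n-p)$ by $j(y_n-p)$. This gives
$$s_{n+1}(p)\le\|v_n-p\|^q+q\alpha_nw_n(p)+C(\alpha_n\rho_n+\alpha_n^q+e_n). \tag{3.1}$$
For every $L>0$ we have
$$\|v_n-p\|^q\le s_n(p)-L\alpha_n\rho_n+o(\alpha_n). \tag{3.2}$$
Indeed, fix $\varepsilon>0$. If $L\rho_n\le\varepsilon$, then (3.2) holds with error $\varepsilon\alpha_n$, because $\|v_n-p\|^q\le s_n(p)$. For the remaining $n$, Lemma 2.2(b) gives $s_n(p)-\|v_n-p\|^q\ge c\,\delta_n(\beta_n+\sigma(r_n))$ with $c>0$ independent of $n$. By (iv) and (v), this is eventually at least $L\alpha_n\rho_n$.

Insert (3.2), with $L+C$ in place of $L$, into (3.1):
$$s_{n+1}(p)\le s_n(p)+\alpha_n\bigl(qw_n(p)-L\rho_n\bigr)+o(\alpha_n)+Ce_n.$$
Lemma 2.1 with $a_n=s_n(p)+(qw_n(p)-L\rho_n)/\lambda$ now yields, for every $p\in\Gamma$ and $L\ge0$,
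$$\lambda\bigl(s_n(p)-\bar s_n(p)\bigr)+L\bar\rho_n\le q\,\bar w_n(p)+o(1). \tag{3.3}$$

*Step 2: the center lies in $\Gamma$.* The function
$$\varphi(x)=\limsup_{n\to\infty}\bar s_n(x)$$
is convex, continuous and coercive on the reflexive space $X$, so it has a minimizer $z$. The minimizer is unique: for $z'\ne z$, averaging (2.3) with $a=y_n-z$, $b=y_n-z'$ and $t=\frac12$ gives $\varphi(\frac{z+z'}2)<\frac12(\varphi(z)+\varphi(z'))$.

Since $L$ in (3.3) is arbitrary, $\bar\rho_n\to0$. Let $r=\inf r_n>0$. By Lemma 2.2(a),
$$\|y_n-T_rz\|\le\|y_n-z\|+2\|y_n-T_{r_n}y_n\|.$$
By boundedness and $q-1\le1$, this implies $s_n(T_rz)\le s_n(z)+C\rho_n$. Averaging gives $\varphi(T_rz)\le\varphi(z)$. Hence $T_rz=z$, that is, $z\in\Gamma$.

*Step 3: convergence to the center.* Write $s_n=s_n(z)$, $h=f(z)-z$ and $b_n=\langle h,j(y_n-z)\rangle$. Since $f$ is a $\xi$-contraction, $w_n(z)\le b_n-\lambda s_n$. So (3.3) with $p=z$ and $L=0$ gives
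$$\lambda s_n+\lambda(q-1)\bar s_n\le q\bar b_n+o(1).$$
For $0<t<1$, averaging (2.1) gives $\bar s_n(z+th)\le\bar s_n-tq\bar b_n+k_qt^q\|h\|^q$. Eliminating $\bar b_n$, we obtain
$$\bar s_n(z+th)+t\lambda s_n\le\bigl(1-t\lambda(q-1)\bigr)\bar s_n+k_qt^q\|h\|^q+o(1). \tag{3.4}$$
Both terms on the left are nonnegative. Keep the first, take upper limits, and use $\varphi(z)\le\varphi(z+th)$. Then $\lambda(q-1)\varphi(z)\le k_qt^{q-1}\|h\|^q$, and $t\to0$ gives $\varphi(z)=0$.

Now keep the second term. Since $\bar s_n\to0$, we get $\lambda\limsup s_n\le k_qt^{q-1}\|h\|^q$, and $t\to0$ gives $s_n\to0$. Thus $y_n\to z$ and $x_n\to z$.

*Step 4: identification of the limit.* For each $p\in\Gamma$, the sequences $s_n(p)$ and $w_n(p)$ now converge, and their averages have the same limits. So (3.3) becomes
$$\langle f(z)-z,j(z-p)\rangle\ge0\qquad(p\in\Gamma). \tag{3.5}$$
Apply what we have proved to a constant map $f\equiv u$, with $\theta_n=0$. For each $u\in X$ we obtain a point $Qu\in\Gamma$ satisfying (2.4). There is only one such point, because adding the inequalities for two of them, $z_1$ and $z_2$, gives $-\|z_1-z_2\|^q\ge0$. In particular $Qu=u$ for $u\in\Gamma$. So $Q$ is the unique sunny nonexpansive retraction onto $\Gamma$, and (3.5) says that $z$ is the fixed point of the contraction $Qf$. ∎

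The next example shows that condition (v) cannot be omitted. It is known that (ii) alone does not make Halpern's iteration converge for every nonexpansive mapping [18], and the same phenomenon occurs here.

**Example 3** Take $X=\mathbb R$, $q=2$, $A=I$ and $B=0$. Then $k_2=\alpha=1$, $r_*=2$ and $\Gamma=\{0\}$. Let $f\equiv1$, $\theta_n=0$ and $r_n=2$, so that $T_{r_n}=-I$. Fix $K>0$, put $m=2K+1$, and choose
$$\alpha_n=\begin{cases}1/(m(n+1)),& n\text{ odd},\\ 1/(m(n+1)^2),& n\text{ even},\end{cases}\qquad\beta_n=K\alpha_n,\qquad\delta_n=1-(K+1)\alpha_n.$$
Every hypothesis of [21, Theorem 3.1] holds, and $x_{n+1}=\alpha_n-(1-m\alpha_n)x_n$. The numbers $u_n=(-1)^nx_n-1/m$ satisfy
$$u_{n+1}=(1-m\alpha_n)u_n-(1+(-1)^n)\alpha_n.$$
The last term is summable, so Lemma 2.1 applied to $|u_n|$ gives $u_n\to0$. Thus $(-1)^nx_n\to1/m$, and $\{x_n\}$ diverges. Here $\alpha_n=(\beta_n+\sigma(r_n))/K$. So (v) cannot even be relaxed to $\alpha_n\le\varepsilon(\beta_n+\sigma(r_n))$ with a fixed $\varepsilon>0$.

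In a Hilbert space we have $q=2$ and $k_2=1$, the $m$-accretive operators are the maximal monotone ones, and (2.4) describes the metric projection $P_\Gamma$. Theorem 3.1 therefore takes the following form.

**Theorem 3.2** Let $H$ be a real Hilbert space, $A:H\to H$ an $\alpha$-inverse strongly monotone operator, $B$ a maximal monotone operator with $\Gamma\ne\emptyset$, and $f:H\to H$ a contraction. Suppose that the parameters are as in Theorem 3.1, with $r_*=2\alpha$ and $\sigma(r)=2\alpha-r$ in (i)–(v). Then the sequence (1.3) converges strongly to the point $z=P_\Gamma f(z)$.

## 4. Applications

Let $D$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\to H$ be a contraction. The operator $B=N_D$ is maximal monotone with resolvent $P_D$, so (1.3) reads
$$\begin{cases} y_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=\alpha_nf(y_n)+\beta_ny_n+\delta_nP_D(y_n-r_nAy_n).\end{cases} \tag{4.1}$$

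### 4.1. Monotone variational inequalities

**Theorem 4.1** Let $A:H\to H$ be $\alpha$-inverse strongly monotone, and suppose that $\Gamma=\{x\in D:\langle Ax,y-x\rangle\ge0\text{ for all }y\in D\}$ is nonempty. With parameters as in Theorem 3.2, the sequence (4.1) converges strongly to $z=P_\Gamma f(z)$.

**Proof** Since $\Gamma=(A+N_D)^{-1}(0)$, Theorem 3.2 applies. ∎

### 4.2. Convex minimization

**Theorem 4.2** Let $g:H\to\mathbb R$ be convex and Fréchet differentiable with $\ell$-Lipschitz gradient, $\ell>0$, and suppose that $g$ attains its minimum on $D$. With $A=\nabla g$ and parameters as in Theorem 3.2 for $\alpha=1/\ell$, the sequence (4.1) converges strongly to a minimizer of $g$ on $D$.

**Proof** By the Baillon–Haddad theorem [3], $\nabla g$ is $(1/\ell)$-inverse strongly monotone. The minimizers form the set $\Gamma$ of Theorem 4.1. ∎

## References

[1] F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.*, **9** (2001), 3–11.

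[2] K. Aoyama and M. Toyoda, Approximation of common fixed points of strongly nonexpansive sequences in a Banach space, arXiv:1804.10757.

[3] J.-B. Baillon and G. Haddad, Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, *Israel J. Math.*, **26** (1977), 137–150.

[4] R. E. Bruck and S. Reich, Nonexpansive projections and resolvents of accretive operators in Banach spaces, *Houston J. Math.*, **3** (1977), 459–470.

[5] P. Cholamjiak and Y. Shehu, Inertial forward-backward splitting method in Banach spaces with application to compressed sensing, *Appl. Math.*, **64** (2019), 409–435.

[6] W. Cholamjiak, P. Cholamjiak and S. Suantai, An inertial forward-backward splitting method for solving inclusion problems in Hilbert spaces, *J. Fixed Point Theory Appl.*, **20** (2018), article 42.

[7] M. Edelstein, The construction of an asymptotic center with a fixed-point property, *Bull. Amer. Math. Soc.*, **78** (1972), 206–208.

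[8] K. Goebel and S. Reich, *Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings*, Marcel Dekker, New York, 1984.

[9] S. He and C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, *Abstr. Appl. Anal.*, **2013**, article 942315.

[10] U. Kohlenbach and A. Sipoş, The finitary content of sunny nonexpansive retractions, arXiv:1812.04940.

[11] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.*, **16** (1979), 964–979.

[12] G. López, V. Martín-Márquez, F. Wang and H.-K. Xu, Forward-backward splitting methods for accretive operators in Banach spaces, *Abstr. Appl. Anal.*, **2012**, article 109236.

[13] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, **16** (2008), 899–912.

[14] C. H. Morales, Strong convergence theorems for pseudo-contractive mappings in Banach space, *Houston J. Math.*, **16** (1990), 549–557.

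[15] G. B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, *J. Math. Anal. Appl.*, **72** (1979), 383–390.

[16] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, *J. Math. Anal. Appl.*, **75** (1980), 287–292.

[17] T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, *J. Math. Anal. Appl.*, **325** (2007), 342–352.

[18] T. Suzuki, Reich's problem concerning Halpern's convergence, *Arch. Math.*, **92** (2009), 602–613.

[19] H.-K. Xu, Inequalities in Banach spaces with applications, *Nonlinear Anal.*, **16** (1991), 1127–1138.

[20] H.-K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.*, **66** (2002), 240–256.

[21] L.-C. Zhao and S.-S. Chang, An inertial forward-backward splitting method for zero point problem in Banach spaces, *Int. J. Math. Anal.*, **14** (2020), 203–217.
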